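# Cover's Relay Problem for Bosonic Channels with Thermal Noise: Full Capacity Requires State Merging

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider classical communication over a single-mode, phase-insensitive, lossy bosonic channel whose output is divided between a destination and a relay. Both terminals receive part of the signal, and their thermal noises are independent and nonzero. Per channel use, the relay may send $R_b$ bits and $R_q$ qubits to the destination, and the two share $R_e$ ebits. Cover's problem asks which links achieve the capacity of a single receiver holding both outputs. We solve it for this channel under a mean photon constraint, allowing entangled codewords and arbitrary collective operations. That capacity is achieved if and only if
$$R_q+R_e\ge H(Z|Y),\qquad R_b+2R_q\ge H(Z)+H(Z|Y),$$
where $Z$ and $Y$ are the relay and destination outputs for a thermal input at the photon budget. This is the cost of transferring the relay's entire quantum state, although the message is classical.

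The critical qubit rate is therefore finite, whereas the critical rate of the classical Gaussian channel is infinite. A relay that can only measure, and shares no entanglement, falls strictly short even with an unlimited bit rate. The converse combines an information-constrained coupling of the two noises with a rigidity property of Gaussian states. We do not determine the capacity below the threshold.

## 1 Introduction

### 1.1 Overview of Recent Works

In a primitive relay channel, a sender's signal reaches a destination as $Y$ and a relay as $Z$, and the relay helps through a separate noiseless link. With an unlimited link, the capacity is that of one receiver holding $(Z,Y)$. Cover [1] asked for the smallest link rate that achieves this capacity. The difficulty is that the destination needs only the message, and the sender may design the code to make the relay's task easy.

Wu, Barnes and Özgür [2] showed that no finite rate suffices for the symmetric Gaussian channel. Bai, Wu and Özgür [3] rederived this from information-constrained optimal transport. Liu [4] identified the critical rate as a conditional entropy for a broad class of discrete channels. El Gamal, Gohari and Nair [5] obtained related conclusions from a strengthened cut-set bound.

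Garmaroudi, Pradhan and Chen [6] introduced rate-limited quantum-to-classical transport. They found that the uncertainty principle makes the optimal Gaussian transport attainable at a finite rate. They also proposed carrying the program of [3] over to quantum relay channels. Coding schemes for such channels, and capacities of special classes, appear in [7–10]. To our knowledge, these works do not determine the critical rate of a bosonic relay. The classical converses do not apply directly, since they use the relay's observation together with its message, and a quantum relay cannot keep both.

One strategy is always available: the relay can transfer its state by state merging [11, 12]. Lower bounds for that task, and for distributed compression of classical-quantum sources [13], concern an IID source that must be reproduced. They do not cover a freely chosen code whose states may be destroyed during decoding.

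### 1.2 Contributions

Theorem 1 determines all triples of bit, qubit and entanglement rates at which the bosonic relay channel with independent, nonzero thermal noises reaches its full capacity. They are exactly the rates that permit state merging. The new part is the converse, which has three steps.

1. We correlate the two noises by an amount $\epsilon$, keeping their marginals fixed. This costs only $O(\epsilon^2)$ mutual information per mode. Near capacity, it follows that the correlation lost by the relay changes by at most $O(\epsilon^2)$ per mode (Lemma 3).
2. The correlated channel is a strictly degraded version of the original. Through it, a typical output pair of any capacity-achieving code is almost independent of all the others (Lemmas 2 and 4). This reduces the relay to a channel on one mode.
3. A channel on one mode loses correlation at first order in $\epsilon$ unless it is almost reversible (Proposition 1). Strong subadditivity then gives the rate inequalities.

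Several ideas come from earlier work. Trading first-order correlation against second-order information is the mechanism of [2, 3]. Correlating noises in a converse goes back to Sato [14], and exchanging receivers one coordinate at a time is used in [5]. Lemma 4 is a quantum version of the vanishing extrinsic information of good codes [15]. Proposition 1 is a stability statement in the spirit of the sufficiency theorems of Petz and of Koashi and Imoto [16, 17].

### 1.3 Prospective Applications

The model describes an optical receiver with two separated apertures. Theorem 1 gives the quantum connection that they need in order to perform as one. It also gives a capacity version of the gap between local and joint measurements on product states [18]. With one-way classical communication, this gap persists under every choice of code.

### 1.4 Notation

Logarithms are to base 2. We write $H$ for von Neumann entropy, $D$ for relative entropy, and $g(x)=(x+1)\log(x+1)-x\log x$. The matrix trace is $\mathrm{Sp}$, and $[n]=\{1,\dots,n\}$. The subscript $\ne t$ denotes all channel uses except the $t$-th. Identity channels on untouched systems are omitted. Constants in $O(\cdot)$ depend only on the channel and the photon budget.

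## 2 Bosonic Relay Systems

### 2.1 System Model and Problem Formulation

#### 2.1.1 Gaussian States and Channels

For a real matrix $G\ge0$, let $\gamma_G$ be the centered, gauge-invariant Gaussian state with $\langle a_i^\dagger a_j\rangle=G_{ij}$. Its entropy is $\mathrm{Sp}\,g(G)$, which is smooth on positive definite matrices.

Let $\Phi[K,G]$ be the gauge-covariant Gaussian channel that maps the coherent state $|\alpha\rangle$ to $\gamma_G$ displaced by $K\alpha$. For real $K$, it exists if and only if
$$G\ge0,\qquad G+I-KK^T\ge0. \tag{1}$$
These channels compose as follows [19]:
$$\Phi[K_2,G_2]\circ\Phi[K_1,G_1]=\Phi[K_2K_1,\;K_2G_1K_2^T+G_2]. \tag{2}$$

The relay channel maps one input mode to the modes $Z,Y$, and is given by
$$\mathcal W=\Phi[h,B],\qquad h=\begin{bmatrix}\sqrt{\eta_Z}\\ \sqrt{\eta_Y}\end{bmatrix},\qquad B=\begin{bmatrix}b_Z&0\\0&b_Y\end{bmatrix}.$$
We assume that
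$$\eta_Z,\eta_Y,b_Z,b_Y>0,\qquad \frac{\eta_Z}{1+b_Z}+\frac{\eta_Y}{1+b_Y}<1. \tag{3}$$
The last condition says that $B+I>hh^T$. It holds automatically in the lossy case $\eta_Z+\eta_Y\le1$. A beam splitter followed by two independent thermal-loss links has this form.

Fix a photon budget $0<N_S<\infty$. The thermal input $\gamma_{N_S}$ produces the state
$$\omega=\gamma_N,\qquad N=B+N_Shh^T=\begin{bmatrix}N_Z&c\\c&N_Y\end{bmatrix},\qquad c=N_S\sqrt{\eta_Z\eta_Y}>0 .$$
The capacity of a receiver holding both modes is [20]
$$C_\infty=H(\omega)-H(\gamma_B).$$

#### 2.1.2 Relay Coding Scheme

**Definition 1 (Relay coding scheme).** An $(n,r,R_b,R_q,R_e)$ scheme consists of the following.

- A uniform message $X$ with $\lceil 2^{nr}\rceil$ values is encoded in arbitrary $n$-mode states $\xi_x$. Their mean total photon number, averaged over $x$, is at most $nN_S$.
- The relay and the destination share a state on $F_ZF_Y$, with $\dim F_Y\le2^{nR_e}$.
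- The relay applies an instrument to $Z^nF_Z$. It sends a classical outcome $W$ with at most $2^{nR_b}$ values, and a quantum system $Q$ with $\dim Q\le2^{nR_q}$.
- The destination estimates $X$ by measuring $WQF_YY^n$.

An infinite link or entanglement rate permits any finite size.

**Definition 2 (Capacity).** The capacity $C(R_b,R_q,R_e)$ is the supremum of the rates $r$ for which the average error probability can be made to vanish as $n\to\infty$.

Common randomness between the relay and the destination does not help, since it can be fixed to its best value.

### 2.2 Main Results: The Critical Rate Region

**Theorem 1.** Assume (3) and $0<N_S<\infty$. Then $C(R_b,R_q,R_e)=C_\infty$ if and only if
$$R_q+R_e\ge H(Z|Y)_\omega, \tag{4}$$
$$R_b+2R_q\ge H(Z)_\omega+H(Z|Y)_\omega. \tag{5}$$
Otherwise $C(R_b,R_q,R_e)<C_\infty$. Here $H(Z)_\omega=g(N_Z)$ and $H(Z|Y)_\omega=\mathrm{Sp}\,g(N)-g(N_Y)$.

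The state $\omega$ is a mixture of displaced copies of $\gamma_B$. Concavity of conditional entropy therefore gives $H(Z|Y)_\omega\ge g(b_Z)>0$, and we obtain the following special cases.

**Corollary 1.** Under the assumptions of Theorem 1:

1. With a qubit link alone, the critical rate is $R_q^*=\frac12[H(Z)_\omega+H(Z|Y)_\omega]$.
2. With unlimited classical communication, the critical value of $R_q+R_e$ is $H(Z|Y)_\omega$.
3. With unlimited entanglement and no qubit link, the critical bit rate is $2R_q^*$.
4. Measuring at the relay is strictly suboptimal: $C(\infty,0,0)<C_\infty$.

### 2.3 Auxiliary Results

The proof uses the following published results, together with standard entropy inequalities.

**Fact 1 (Minimum output entropy [20]).** Every finite-energy input $\xi$ satisfies $H(\Phi[K,G]^{\otimes n}(\xi))\ge nH(\gamma_G)$.

**Fact 2 (Conditional entropy power inequality [21]).** Let $A$ consist of finitely many modes with finite energy, and let $F$ have finite entropy. Apply $\Phi=\Phi[\sqrt\lambda I,(1-\lambda)G]$ to $A$, where $0\le\lambda\le1$. Then
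$$H(A|F)_{\Phi(\rho)}\ge\lambda H(A|F)_\rho+(1-\lambda)H(\gamma_G).$$

**Fact 3 (Continuity [22]).** Fix the number of modes of $A$ and a bound on its mean photon number. Then $H(A|F)$ is uniformly continuous in trace norm, with a modulus independent of the system $F$.

**Fact 4 (Universal recovery [23]).** For a faithful state $\omega$ and a channel $\mathcal K$ on separable Hilbert spaces, there is a channel $\mathcal R$ such that
$$D(\rho\|\omega)-D(\mathcal K\rho\|\mathcal K\omega)\ge\tfrac14\|\rho-\mathcal R\mathcal K\rho\|_1^2$$
whenever $D(\rho\|\omega)<\infty$. In particular, $\mathcal R\mathcal K\omega=\omega$.

**Fact 5 (State transfer [12]).** Given many copies of a finite-dimensional state on $ZY$, the holder of $Z$ can transfer it to the holder of $Y$ by one-way communication. Any qubit rate above $q=\frac12[H(Z)+H(Z|Y)]$ suffices. The protocol also produces ebits at any rate below $q-H(Z|Y)$. Its error, including a purifying reference, vanishes in trace norm.

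### 2.4 Proof of Achievability

Suppose that (4) and (5) hold. We may replace infinite rates by large finite ones. Leaving an arbitrarily small fraction of the channel uses idle raises the link rates per active use. We may therefore also assume that both inequalities are strict.

Approximate the Gaussian ensemble of coherent states by a finite constellation with mean photon number below $N_S$. Let both terminals test each mode for having at most $k$ photons, and reset it to vacuum otherwise. This gives a finite-dimensional classical-quantum channel with average output $\omega'$. By Fact 3, a fine constellation and a large $k$ make its Holevo information arbitrarily close to $C_\infty$. They also make the entropies of $\omega'$ and its marginals arbitrarily close to those of $\omega$.

Draw the codewords independently from the constellation. A receiver holding both outputs can then decode at any rate below the Holevo information [19]. Codewords that violate the photon budget have vanishing probability and are replaced by vacuum.

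Before this replacement, the output averaged over the codebook and the message is $\omega'^{\otimes n}$. The codebook and the message form an extension of this state. The protocol of Fact 5 thus preserves their joint state with the outputs, up to a vanishing error, and the destination can apply the joint decoder.

Let $q$ be the rate in Fact 5 for $\omega'$. If $R_q>q$, the link suffices. Otherwise, teleport the missing qubits. Up to arbitrarily small slack, this takes $2(q-R_q)$ bits and $q-R_q$ ebits per use. The bits are available by (5). By (4),
$$q-R_q<R_e+\big[q-H(Z|Y)_{\omega'}\big],$$
so the shared ebits and those produced in the preceding block are enough.

A bounded number of idle blocks supplies the ebits for the first block, because $R_q+R_e>0$. Their cost is negligible over many blocks. All communication is one-way and can be combined into one transmission. Selecting a good codebook completes the proof. ∎

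### 2.5 Proof of the Converse

Write $M=WQF_Y$. The shared state and the relay's instrument together define a channel $\mathcal N:Z^n\to M$. Since $M$ is finite-dimensional and all modes have finite energy, the entropies below are finite.

#### 2.5.1 Structure of Capacity-Achieving Codes

Let $\bar\xi$ be the average codeword, let $\bar N\le N_S$ be its mean photon number per mode, and put $\bar\rho=\mathcal W^{\otimes n}(\bar\xi)$. Up to a constant, $-\log\omega$ is the quadratic form in the mode operators with matrix $\log(I+N^{-1})$. Hence
$$nH(\omega)-H(\bar\rho)=D(\bar\rho\|\omega^{\otimes n})+n(N_S-\bar N)\,h^T\log(I+N^{-1})h. \tag{6}$$

Now decompose the gap to capacity:
$$
\begin{aligned}
nC_\infty-I(X;MY^n)={}&\big[nH(\omega)-H(\bar\rho)\big]+\big[H(Z^nY^n|X)-nH(\gamma_B)\big]\\
&+\big[I(X;Z^nY^n)-I(X;MY^n)\big].
\end{aligned}\tag{7}
$$
The three terms are nonnegative by (6), Fact 1 and data processing, respectively. Fano's inequality and the Holevo bound give $C(R_b,R_q,R_e)\le C_\infty$.

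Suppose that equality holds. There is then a sequence of schemes, with $n\to\infty$, for which **each term of (7) is $o(n)$**. We fix this sequence. By (6),
$$D(\bar\rho\|\omega^{\otimes n})=o(n),\qquad \bar N\to N_S. \tag{8}$$
Data processing and the version of (6) for $Z$ alone give
$$H(Z^n)=ng(N_Z)-o(n). \tag{9}$$

The codewords need not be coherent states. However, their marginal output entropies must be nearly those of coherent states.

**Lemma 1.** We have $H(Z^n|X)\le ng(b_Z)+o(n)$ and $H(Y^n|X)\le ng(b_Y)+o(n)$.

*Proof.* See Appendix A.1.

#### 2.5.2 An Information-Constrained Coupling

Fix a small $\epsilon>0$. Until Section 2.5.4, the terms $o(\cdot)$ refer to $n\to\infty$ at fixed $\epsilon$. Define
$$\Sigma_0=\begin{bmatrix}0&0\\0&1\end{bmatrix},\qquad \Sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},$$
$$\mathcal W_0=\Phi[h,B+\epsilon^2\Sigma_0],\qquad \mathcal W_1=\Phi[h,B+\epsilon\Sigma_1],$$
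and let $\omega_j=\mathcal W_j(\gamma_{N_S})$.

The channel $\mathcal W_0$ adds a small random displacement to $Y$. The channel $\mathcal W_1$ correlates the two noises and has the same marginal channels as $\mathcal W$. In particular, **the relay sees the same state under all three channels**.

Let $\Phi_s=\Phi[\sqrt{1-s}\,I,sN]$. This channel mixes the two modes with an independent copy of $\omega$, and it fixes $\omega$.

**Lemma 2.** For every sufficiently small $\epsilon>0$, there are $s\in(0,1)$ and two-mode channels $\Lambda_0,\Lambda_1$ such that
$$\mathcal W_j=\Lambda_j\circ\Phi_s\circ\mathcal W,\qquad j=0,1.$$
In particular, $\mathcal W_0$ and $\mathcal W_1$ are valid channels, and $\Lambda_j(\omega)=\omega_j$.

*Proof.* See Appendix A.2.

For $S\subseteq[n]$, let $\rho^S$ be the output of $\bar\xi$ when the uses in $S$ pass through $\mathcal W_1$ and the others through $\mathcal W_0$. The correlation lost by the relay is
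$$\Delta=I(Y^n;Z^n)-I(Y^n;M)=H(Y^n|M)-H(Y^n|Z^n).$$
We write $\Delta(S)$ for its value on $\rho^S$, and $\Delta_{\mathcal W}$ for its value on $\bar\rho$.

**Lemma 3.** We have $\Delta([n])-\Delta(\emptyset)\le nO(\epsilon^2)+o(n)$.

*Proof.* For both $\mathcal W$ and $\mathcal W_1$, the chain rule gives
$$
\begin{aligned}
I(X;Z^nY^n)-I(X;MY^n)={}&\big[I(X;Z^n)-I(X;M)\big]\\
&+\big[I(Y^n;Z^n|X)-I(Y^n;M|X)\big]-\Delta .
\end{aligned}\tag{10}
$$
The first bracket is the same for the two channels. Under $\mathcal W$, the left side is $o(n)$ and the second bracket is nonnegative. Under $\mathcal W_1$, the left side is nonnegative and the second bracket is at most $I(Y^n;Z^n|X)$. Subtracting the two identities yields
$$\Delta([n])-\Delta_{\mathcal W}\le I(Y^n;Z^n|X)_{\mathcal W_1}+o(n).$$

Lemma 1 bounds the two marginal entropies in this mutual information from above. Fact 1 bounds the joint entropy from below. Therefore
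$$\Delta([n])-\Delta_{\mathcal W}\le n\big[H(\gamma_B)-H(\gamma_{B+\epsilon\Sigma_1})\big]+o(n)=nO(\epsilon^2)+o(n). \tag{11}$$
The last step holds because $H(\gamma_{B+\epsilon\Sigma_1})$ is smooth and even in $\epsilon$.

Randomly displacing $Y^n$ cannot decrease $H(MY^n)$. Thus
$$
\begin{aligned}
\Delta_{\mathcal W}-\Delta(\emptyset)&\le H(\rho^\emptyset)-H(\bar\rho)\\
&\le n\big[H(\omega_0)-H(\omega)\big]+o(n)=nO(\epsilon^2)+o(n).
\end{aligned}\tag{12}
$$
Here we used $H(\rho^\emptyset)\le nH(\omega_0)$, which follows from (6) for $\mathcal W_0$. Adding (11) and (12) proves the lemma. ∎

#### 2.5.3 Reduction to a Single Mode

Condition (8) still allows one output pair to be strongly correlated with the remaining pairs, as with a parity check. The extra noise provided by Lemma 2 removes such correlations.

**Lemma 4.** There are numbers $d_1,\dots,d_n\ge0$ with $\frac1n\sum_td_t=o(1)$ such that, for every $S$ and $t$,
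$$\big\|\rho^S-\omega_j\otimes\rho^S_{\ne t}\big\|_1\le d_t .$$
Here $\omega_j$ occupies the $t$-th pair, with $j=1$ if $t\in S$ and $j=0$ otherwise.

*Proof.* See Appendix A.3.

Let $S_\theta$ contain each index independently with probability $\theta$. The Margulis–Russo formula gives
$$\Delta([n])-\Delta(\emptyset)=\int_0^1\mathbb E\sum_{t=1}^n\big[\Delta(S_\theta\cup\{t\})-\Delta(S_\theta\setminus\{t\})\big]\,d\theta .$$
By Lemma 3, we can therefore fix one set $S$ for which
$$\frac1n\sum_{t=1}^n\big[\Delta(S\cup\{t\})-\Delta(S\setminus\{t\})\big]\le O(\epsilon^2)+o(1). \tag{13}$$

Define a channel $\mathcal K$ from a single mode $Z$ to the system $V=(T,M,Y_{\ne T})$ as follows.

1. Choose $T$ uniformly from $[n]$.
2. Given $T=t$, place the input in position $Z_t$ and prepare the other pairs in the state $\rho^S_{\ne t}$.
3. Apply $\mathcal N$ to $Z^n$.

For a two-mode state $\rho$, put
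$$\delta_{\mathcal K}(\rho)=H(Y|V)_{\mathcal K(\rho)}-H(Y|Z)_\rho .$$

Changing the channel in position $t$ does not change the state of $Z^nY_{\ne t}$. The $t$-th term of (13) is thus the change in
$$H(Y_t|MY_{\ne t})-H(Y_t|Z^nY_{\ne t}).$$
Its average over $t$ is a difference of conditional entropies of the single mode $Y_T$, with $T$ included in the conditioning. The mean photon number of $Y_T$ is bounded. By Lemma 4 and Fact 3, we may replace the two states by $\omega_1\otimes\rho^S_{\ne t}$ and $\omega_0\otimes\rho^S_{\ne t}$, at a total cost of $o(1)$. Hence
$$\delta_{\mathcal K}(\omega_1)-\delta_{\mathcal K}(\omega_0)\le O(\epsilon^2)+o(1). \tag{14}$$

If $E$ is the environment of $\mathcal K$, then $\delta_{\mathcal K}=I(Y;E|V)$. This quantity cannot increase under a channel on $Y$. In particular, $\delta_{\mathcal K}(\omega_0)\le\delta_{\mathcal K}(\omega)$.

Next, pure loss on $Y$ with transmissivity $c^2/(c+\epsilon)^2$ maps $\omega_1$ to
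$$\omega^{(v)}:=\gamma_{N-v\Sigma_0},\qquad v=N_Y\Big(1-\frac{c^2}{(c+\epsilon)^2}\Big)=\frac{2N_Y}{c}\,\epsilon+O(\epsilon^2).$$
So $\delta_{\mathcal K}(\omega^{(v)})\le\delta_{\mathcal K}(\omega_1)$, and (14) gives
$$\delta_{\mathcal K}(\omega^{(v)})-\delta_{\mathcal K}(\omega)\le O(v^2)+o(1). \tag{15}$$

The next proposition shows that so small an increment forces the channel to be almost reversible. Let $\psi^{RZY}$ be the canonical purification of $\omega$ in the Fock basis.

**Proposition 1.** Let $v_m>0$ tend to zero. Let $\mathcal K_m:Z\to V_m$ be channels whose outputs on $\gamma_{N_Z}$ have finite entropy. If
$$\delta_{\mathcal K_m}(\omega^{(v_m)})-\delta_{\mathcal K_m}(\omega)=o(v_m),$$
then
$$\limsup_{m\to\infty}H(R|V_mY)_{\mathcal K_m(\psi)}\le-H(\omega).$$

*Proof.* See Appendix B.

#### 2.5.4 Rate Inequalities

Take a sequence $\epsilon_m\downarrow0$. For each $m$, choose a scheme from our sequence that is so long that both $\frac1n\sum_td_t$ and the $o(1)$ term in (15) are at most $\epsilon_m^2$. We also let its length tend to infinity with $m$. From now on, $o(\cdot)$ refers to $m\to\infty$. Proposition 1 applies to the corresponding channels $\mathcal K$.

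Let $|\Psi\rangle^{R^nZ^nY^n}$ be the canonical purification of $\rho^S$ in the product Fock basis. Let $|\Psi_{\ne t}\rangle$ be that of $\rho^S_{\ne t}$. The Powers–Størmer inequality $\|\sqrt\rho-\sqrt\sigma\|_2^2\le\|\rho-\sigma\|_1$ [24] and Lemma 4 give
$$\big\||\Psi\rangle-|\psi\rangle_t\otimes|\Psi_{\ne t}\rangle\big\|^2\le d_t+\max_j\|\omega_j-\omega\|_1 .$$
The average of the right side over $t$ tends to zero.

Apply $\mathcal N$ to $\Psi$. The resulting state of $(T,R_T,M,Y^n)$ is then within $o(1)$ of $\mathcal K(\psi)$ in trace norm. The two modes of $R_T$ have the same mean photon number as $Z_TY_T$, which is bounded. Strong subadditivity, Fact 3 and Proposition 1 yield
$$H(R^n|MY^n)\le\sum_{t=1}^nH(R_t|MY^n)\le-nH(\omega)+o(n). \tag{16}$$
The photon budget also gives, in this state,
$$H(Y^n)\le ng(N_Y+\epsilon_m^2)=ng(N_Y)+o(n). \tag{17}$$

Since $W$ is classical,
$$-H(R^n|MY^n)\le H(QF_YY^n|W)\le n(R_q+R_e)+H(Y^n).$$
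Together with (16) and (17), this proves (4).

For (5), note that $F_Y$ is in a product state with $R^nY^n$, because the relay acts on neither. Therefore
$$I(R^n;M|Y^n)=I(R^n;W|F_YY^n)+I(R^n;Q|WF_YY^n)\le n(R_b+2R_q).$$
On the other hand, purity of $\Psi$ gives $H(R^n|Y^n)=H(Z^n)-H(Y^n)$. The marginal on $Z^n$ is that of the original code. So (9), (16) and (17) imply
$$I(R^n;M|Y^n)\ge n\big[g(N_Z)-g(N_Y)+H(\omega)\big]-o(n).$$
This proves (5) and completes the proof of Theorem 1. ∎

## 3 Evaluation of the Critical Rates

### 3.1 The Symmetric Channel

Let $b_Z=b_Y=b>0$ and $\eta_ZN_S=\eta_YN_S=P$. The eigenvalues of $N$ are $b+2P$ and $b$. Thus
$$C_\infty=g(b+2P)-g(b),\qquad R_q^*=\tfrac12\big[g(b+2P)+g(b)\big],$$
$$H(Z|Y)_\omega=g(b+2P)+g(b)-g(b+P).$$
Without the relay, the capacity is $g(b+P)-g(b)$. The relay's full contribution is therefore $g(b+2P)-g(b+P)$ bits per use. Obtaining all of it takes $g(b)$ more qubits than this, even when classical communication is free.

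| $b$ | $P$ | $C_\infty$ | Relay's contribution | Critical $R_q+R_e$ with free bits | $R_q^*$ |
|---|---|---|---|---|---|
| 0.01 | 1 | 2.68 | 0.75 | 0.83 | 1.42 |
| 1 | 1 | 1.25 | 0.49 | 2.49 | 2.62 |
| 100 | 100 | 1.58 | 0.58 | 8.68 | 8.88 |

### 3.2 The Classical and Noiseless Limits

As $b\to\infty$ with $P/b$ fixed, $C_\infty$ tends to the classical value $\log(1+2P/b)$. The critical rate $R_q^*$ grows as $\log b$. This agrees with the infinite critical rate found in [2]. At finite noise the rate is finite because the relay's state has finite entropy, as in the transport problem of [6].

The assumption of nonzero noise cannot simply be dropped. Suppose that $b_Z=b_Y=0$ and $\eta_Z+\eta_Y=1$. The sender can use number states, and both terminals can count photons. The two counts add up to the input. A classical link of rate $g(N_Z)$ then achieves $C_\infty=g(N_S)$, although $H(Z|Y)_\omega>0$. By Theorem 1, arbitrarily weak independent thermal noise at the two terminals makes this impossible for every code.

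## 4 Conclusion

We determined the critical rate region of the single-mode bosonic relay channel with independent, nonzero thermal noises. It coincides with the region of state merging. At full capacity, no choice of code or collective relay operation saves any link resources over transferring the relay's state.

The proof shows a strictly positive capacity gap outside this region, but it does not evaluate the gap. It also does not cover pure-loss channels that leak light to the environment, two-way communication between the relay and the destination, or general finite-dimensional channels. In the first case, the relay's state given a coherent input is pure, so it cannot be coupled nontrivially to the destination. A different argument would be needed there.

## Appendix A: Proof of Useful Lemmas

### A.1 Proof of Lemma 1

Since $B+I>hh^T$, there is $\lambda\in(0,1)$ for which $\mathcal W^+=\Phi[h^+,B]$ is a channel, where $h^+=(\sqrt{\eta_Z},\sqrt{\eta_Y/\lambda})^T$. By (2), applying $\Phi[\sqrt\lambda,(1-\lambda)b_Y]$ to its second output gives $\mathcal W$.

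For each codeword, apply Fact 2 with memory $Z^n$. Then add $H(Z^n|X)$ to both sides of the averaged inequality and use Fact 1:
$$
\begin{aligned}
H(Z^nY^n|X)_{\mathcal W}&\ge\lambda H(Z^nY^n|X)_{\mathcal W^+}+(1-\lambda)\big[H(Z^n|X)+ng(b_Y)\big]\\
&\ge nH(\gamma_B)+(1-\lambda)\big[H(Z^n|X)-ng(b_Z)\big].
\end{aligned}
$$
The left side is $nH(\gamma_B)+o(n)$ by (7). This proves the claim for $Z$. Exchanging the two outputs proves it for $Y$. ∎

### A.2 Proof of Lemma 2

Let $\kappa=\sqrt{\eta_Y/\eta_Z}$. For $x,y\ge0$, the matrix
$$A=\begin{bmatrix}-\kappa x&x\\y&-y/\kappa\end{bmatrix}$$
satisfies $Ah=0$. For $J=\mathrm{diag}(J_Z,J_Y)$,
$$\Sigma_j-AJ-JA^T=\Sigma_j+\begin{bmatrix}2\kappa xJ_Z&-xJ_Y-yJ_Z\\-xJ_Y-yJ_Z&2yJ_Y/\kappa\end{bmatrix}. \tag{18}$$
For each $j$, we choose $x,y$ so that (18) is positive definite for both $J=B$ and $J=B+I$.

For $j=0$, take $y=0$ and a small $x>0$. The diagonal entries are positive, and so is the determinant $2\kappa xJ_Z-x^2J_Y^2$.

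For $j=1$, take $x=\mu/(b_Y+1)$ and $y=\mu/(b_Z+1)$, where $\mu$ is chosen so that $xb_Y+yb_Z=1$. Then $\mu>1/2$. For $J=B$, the matrix (18) is diagonal with positive entries. For $J=B+I$, its diagonal is positive and its determinant is $4\mu^2-(1-2\mu)^2=4\mu-1>0$.

Now put $u_0=\epsilon^2$ and $u_1=\epsilon$. With $A_j$ the matrix just chosen, define
$$K_j=I+u_jA_j,\qquad G_j=B+u_j\Sigma_j-K_jBK_j^T .$$
Up to $O(u_j^2)$, the matrices $G_j$ and $G_j+I-K_jK_j^T$ equal $u_j$ times (18), with $J=B$ and $J=B+I$, respectively. Both inequalities in (1) are therefore strict for small $\epsilon$. Since $K_jh=h$, equation (2) gives $\Phi[K_j,G_j]\circ\mathcal W=\mathcal W_j$.

By strictness, for sufficiently small $s>0$ both maps
$$\Lambda_j=\Phi\Big[\frac{K_j}{\sqrt{1-s}},\;G_j-\frac{s}{1-s}K_jNK_j^T\Big]$$
are channels. Equation (2) shows that $\Lambda_j\circ\Phi_s=\Phi[K_j,G_j]$. ∎

### A.3 Proof of Lemma 4

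For a state $\rho$ of $n$ pairs, define
$$D_t(\rho)=D(\rho\|\omega\otimes\rho_{\ne t})=-H(Z_tY_t|Z_{\ne t}Y_{\ne t})_\rho-\mathrm{Tr}\,\rho_t\log\omega .$$
Apply $\Phi_s$ to the $t$-th pair. The last term becomes $(1-s)$ times its old value plus $sH(\omega)$, because $\log\omega$ is quadratic and $\omega$ is centered. Fact 2 then shows that the new value of $D_t$ is at most $(1-s)D_t(\rho)$.

Let $\rho^{(t)}$ be $\bar\rho$ with $\Phi_s$ applied to the first $t$ pairs, and put $\tilde\rho=\rho^{(n)}$. We have
$$D(\rho\|\omega^{\otimes n})=D_t(\rho)+D(\rho_{\ne t}\|\omega^{\otimes(n-1)}),$$
and the last term is unchanged at step $t$. Hence
$$D(\rho^{(t-1)}\|\omega^{\otimes n})-D(\rho^{(t)}\|\omega^{\otimes n})\ge sD_t(\rho^{(t-1)})\ge sD_t(\tilde\rho),$$
where the second inequality is data processing. Summing over $t$ and using (8) gives
$$\sum_{t=1}^nD_t(\tilde\rho)\le\frac1sD(\bar\rho\|\omega^{\otimes n})=o(n).$$

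Set $d_t=\|\tilde\rho-\omega\otimes\tilde\rho_{\ne t}\|_1$. The Pinsker and Cauchy–Schwarz inequalities give $\frac1n\sum_td_t=o(1)$. By Lemma 2, $\rho^S$ is obtained from $\tilde\rho$ by applying $\Lambda_1$ to the pairs in $S$ and $\Lambda_0$ to the others. Contractivity of the trace norm completes the proof. ∎

## Appendix B: Proof of Proposition 1

The state $\omega$ is faithful, since $N\ge B>0$.

**Step 1: Recovery maps.** Let $z$ be a circular complex Gaussian variable of unit variance. Let $\omega_{m,z}$ be $\omega^{(v_m)}$ with the mode $Y$ displaced by $\sqrt{v_m}\,z$. Then $\mathbb E\,\omega_{m,z}=\omega$.

The displacements commute with $\mathcal K_m$ and preserve entropy. Consequently,
$$\delta_{\mathcal K_m}(\omega^{(v_m)})-\delta_{\mathcal K_m}(\omega)=\mathbb E\big[D(\omega_{m,z}\|\omega)-D(\mathcal K_m\omega_{m,z}\|\mathcal K_m\omega)\big].$$
Fact 4 provides recovery channels $\mathcal R_m:V_mY\to ZY$. The two-mode channels $\mathcal T_m=\mathcal R_m\circ\mathcal K_m$ satisfy
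$$\mathcal T_m\omega=\omega,\qquad \mathbb E\,\|\mathcal T_m\omega_{m,z}-\omega_{m,z}\|_1^2=o(v_m). \tag{19}$$
We show that $\mathcal T_m$ converges pointwise to the identity in trace norm.

**Step 2: A limiting channel.** For each finite $a>0$, the set $\{\rho:0\le\rho\le a\omega\}$ is compact in trace norm, and every $\mathcal T_m$ maps it into itself. These sets span a dense subspace of the trace class. By a diagonal argument, every subsequence of $(\mathcal T_m)$ has a further subsequence that converges pointwise to a channel $\mathcal T$ with $\mathcal T\omega=\omega$. We work along such a subsequence.

Smoothness of $\mathrm{Sp}\,g$ gives $D(\omega^{(v)}\|\omega)=O(v^2)$. Hence $\|\omega^{(v)}-\omega\|_1=O(v)$. Since $\omega$ has finite energy, its displacements are differentiable in trace norm. For each $z$, it follows that
$$\frac{\omega_{m,z}-\omega}{\sqrt{v_m}}\longrightarrow[za_Y^\dagger-\bar za_Y,\;\omega]$$
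in trace norm. By (19) and Fatou's lemma, $\mathcal T$ fixes this commutator for almost every $z$. Linearity then gives
$$\mathcal T([\omega,a_Y])=[\omega,a_Y]. \tag{20}$$

**Step 3: The limit is the identity.** A normal mode $f$ of $\omega$ with mean photon number $\nu$ satisfies $\omega f=(\nu+1)[\omega,f]$ and $f\omega=\nu[\omega,f]$. Expand $a_Y$ in normal modes. For every $p\in(0,1)$, we obtain
$$[\omega,a_Y]=p\,\omega L_p+(1-p)L_p\,\omega,\qquad L_p=\frac{(N_Z+p)a_Y-c\,a_Z}{\det(N+pI)}. \tag{21}$$

Write $L=L_p$, and let $U$ be a Stinespring isometry of $\mathcal T$. Since $\mathcal T\omega=\omega$, every bounded operator $O$ satisfies
$$\|(O\otimes I)U\sqrt\omega\|_2=\|O\sqrt\omega\|_2 . \tag{22}$$
Let $\Pi_k$ project onto total photon number at most $k$, and put $O_k=L\Pi_k$. The output state $\omega$ has finite energy. Therefore, in Hilbert–Schmidt norm,
$$O_k\sqrt\omega\to L\sqrt\omega,\qquad (O_k\otimes I)U\sqrt\omega\to(L\otimes I)U\sqrt\omega,$$
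and the same holds with $O_k^\dagger$ and $L^\dagger$. In particular, (22) extends to $L$ and $L^\dagger$.

Take the trace of (20) against $O_k^\dagger$, insert (21), and let $k\to\infty$. With Hilbert–Schmidt inner products, this gives
$$
\begin{aligned}
&p\,\big\langle UL^\dagger\sqrt\omega,\,(L^\dagger\otimes I)U\sqrt\omega\big\rangle+(1-p)\,\big\langle(L\otimes I)U\sqrt\omega,\,UL\sqrt\omega\big\rangle\\
&\qquad=p\,\|L^\dagger\sqrt\omega\|_2^2+(1-p)\,\|L\sqrt\omega\|_2^2 .
\end{aligned}
$$
By (22), this is equality in both Cauchy–Schwarz inequalities. Hence
$$(L\otimes I)U\sqrt\omega=UL\sqrt\omega,\qquad (L^\dagger\otimes I)U\sqrt\omega=UL^\dagger\sqrt\omega .$$

Since $c\ne0$, two different values of $p$ give operators $L_p$ that span $a_Z$ and $a_Y$. The range of $\sqrt\omega$ contains every Fock vector. Thus $U$ intertwines all creation and annihilation operators on these vectors.

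It follows that $U|0,0\rangle$ is annihilated by $a_Z\otimes I$ and $a_Y\otimes I$. So it equals $|0,0\rangle\otimes|e\rangle$ for some unit vector $e$. Applying creation operators gives $U|k,l\rangle=|k,l\rangle\otimes|e\rangle$ for all $k,l$. Therefore $\mathcal T$ is the identity.

**Step 4: Conditional entropy.** Every subsequential limit is the identity, so $\mathcal T_m\to\mathrm{id}$ pointwise. Approximating $\psi$ by finite sums of product operators gives $\mathcal T_m(\psi)\to\psi$ in trace norm. The marginal on $R$ is fixed and has finite energy. Data processing and Fact 3 now yield
$$H(R|V_mY)_{\mathcal K_m(\psi)}\le H(R|ZY)_{\mathcal T_m(\psi)}\longrightarrow H(R|ZY)_\psi=-H(\omega).$$
This proves the proposition. ∎
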